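\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\En{\mathcal{E}}
\def\E{\mathrm{E}}
\def\ii{\mathrm{i}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\f{\mathbf{f}}
\def\x{\mathbf{x}}
\def\sph{\widehat{\mathbb{C}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{Stable Coded Computing of Degree-$D$ Polynomials at Every Rate Below $(1-p)/D$ in a Probabilistic Straggler Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ servers evaluate a function on coded versions of $K$ real inputs, and that each server straggles independently with probability $p$. In exact arithmetic, Lagrange coding computes polynomials of degree $D$ at any rate $K/N<(1-p)/D$. However, runs of stragglers make its decoder amplify rounding errors, as well as any deviation of the function from a polynomial. This paper shows that stability costs no rate. We give an explicit real linear code, obtained by sampling a bivariate trigonometric polynomial on a curve of Fermat type. For fixed $p$ and $D$, at any fixed rate below $(1-p)/D$, and outside an event of exponentially small probability, every moment of its error amplification is bounded independently of $K$ and $N$. For an arbitrary function, the root-mean-square error is then at most a constant times the sum of the server error and the best degree-$D$ approximation error on a ball containing the coded inputs. Operating within a fraction $\delta$ of the rate $(1-p)/D$ costs $\mathcal{O}(\delta^{-1}\log^2(2/\delta))$ extra bits of server accuracy, and no linear encoder can asymptotically exceed that rate. We also treat the worst output of the batch. Every linear encoder with positive rate and bounded coded inputs loses $\Omega(\log\log N)$ bits on some output with high probability. A second construction loses only $\mathcal{O}(\log\log N)$ bits with high probability, at any fixed rate below $(1-p)/D$.
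\end{abstract}

\section{Introduction}\label{sec:intro}
Coded computing protects a distributed computation against slow servers, or \emph{stragglers}, by giving each server a combination of the inputs. For a polynomial of degree $D$, Lagrange coded computing~\cite{lcc} recovers $K$ outputs from any $D(K-1)+1$ results. General coded computing~\cite{bacc,letcc} gives up exact recovery in order to handle real-valued functions with no algebraic structure.

Moradi and Maddah-Ali~\cite{source} studied general coded computing when each of $N$ servers straggles independently with probability $p$. They bounded the loss in terms of the longest run of consecutive stragglers, which has length about $\log_{1/p}N$. This gave the bounds $\mathcal{O}(N^{-3}\log^3N)$ for the spline scheme of~\cite{letcc} and $\mathcal{O}(N^{-2}\log^4N)$ for the Berrut scheme of~\cite{bacc}; see also~\cite{foundation}. In these results the batch is fixed while $N$ grows, so the rate $K/N$ tends to zero.

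Large batches call for a constant rate. The natural candidate is to approximate the function by a polynomial of degree $D$ and use a Lagrange code, which allows any rate below $(1-p)/D$. The difficulty is that the decoder amplifies both the approximation error and the rounding errors of the servers. Chebyshev points and roots of unity improve the conditioning~\cite{fahim,alcc,rt}, and give bounds polynomial in $N$ when the number of stragglers is fixed. At a constant rate, however, the amplification is exponential in the length of a run of missing points (see~\cite{barnett} and Remark~\ref{rem:lagrange}). For linear functions, frame codes behave well under random erasures~\cite{frames,haikin}. We know of no published construction that approaches the rate $(1-p)/D$ with bounded amplification for any $D\geqslant2$.

This leads to the following question. Under independent stragglers, how much rate must be given up to keep the amplification bounded as the batch grows?

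We show that none must be given up. We replace the interval that carries the mapping points by a Riemann surface whose genus is a small fraction of $K$. On such a surface, a local shortage of results can be made up from many directions. Our contributions, for fixed $p$ and $D$, are as follows.
\begin{itemize}
\item An explicit real code, which we call the \emph{Fermat code}, has bounded moments of amplification at any fixed rate below $(1-p)/D$, outside an exponentially unlikely event (Theorem~\ref{th:fermat}). This gives a loss bound for arbitrary functions whose constant does not depend on the batch size or the dimensions (Corollary~\ref{cor:capacity}).
\item No linear encoder has a higher asymptotic rate. Moreover, the longest-run logarithm of~\cite{source} has a counterpart for every linear encoder with positive rate and bounded coded inputs: with high probability, some output has amplification $\Omega(\log^D N)$ (Theorem~\ref{th:converse}).
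\item A second code keeps all $K$ amplifications polylogarithmic in $N$ with high probability, again at any fixed rate below $(1-p)/D$ (Theorem~\ref{th:expander}).
\end{itemize}

Several of our tools have a history. Multiplying codewords on algebraic curves is classical over finite fields~\cite{chud,chencramer}, where the genus serves to reduce the alphabet. Here it serves to reduce the precision. Proving sampling inequalities through weights with logarithmic singularities at the nodes is an idea of Berndtsson and Ortega Cerd\`a~\cite{boc}. Our choice of curve was suggested by the theorem of Lyons and McKean~\cite{lm} that Brownian motion on the homology cover of the thrice-punctured sphere is transient. The bound on the rate is a short consequence of Kneser's theorem for codes~\cite{mz}, and it parallels the worst-case converse of~\cite{lcc}.

Section~\ref{sec:prelim} describes the setting and the Fermat code, and Section~\ref{sec:form} defines the performance measures. The results are stated in Section~\ref{sec:main} and their proofs are outlined in Section~\ref{sec:sketch}. Appendix~\ref{app:proofs} contains the complete proofs.

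{\bf Notations:} Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $\mathbf{e}_k$ is the $k$-th standard basis vector. We write $q=1-p$, where $0<p<1$, and $D\geqslant 1$ is an integer. Logarithms are natural unless a base is shown. The Riemann sphere is $\sph$. For $v\in\Z_L^2$, we write $|v|$ for the larger of the cyclic distances of $v_1$ and $v_2$ from $0$. The positive constants $C$ and $c$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}
\subsection{Coded Computing with Inexact Results}
A master node holds $\x_1,\dots,\x_K\in\R^d$ with $\norm{\x_k}_2\leqslant1$. It wants the values of a function $\f:\R^d\to\R^m$ at these points.
\begin{enumerate}
\item \textbf{Encoding:} A linear encoder is a matrix $\mathbf{U}\in\R^{N\times K}$ with rows $\mathbf{U}_n$. Server $n$ receives $\tilde{\x}_n=\sum_kU_{nk}\x_k$. We say that the encoder has \emph{range} $A\geqslant1$ if $\sum_k|U_{nk}|\leqslant A$ for all $n$, so that $\norm{\tilde{\x}_n}_2\leqslant A$.
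\item \textbf{Computing:} Each server $n$ in the set $\F\subseteq[N]$ of non-stragglers returns a vector $\mathbf{r}_n$ with $\norm{\mathbf{r}_n-\f(\tilde{\x}_n)}_2\leqslant\varepsilon$. The errors are otherwise arbitrary and may depend on $\F$.
\item \textbf{Decoding:} From these results, the master forms an estimate $\hat{\f}(\x_k)$ for each $k\in[K]$.
\end{enumerate}

\subsection{The Fermat Code}\label{sec:code}
For odd $b$, let $\Phi_b(x)=\frac1b\sum_{|j|\leqslant(b-1)/2}x^j$ be the normalized Dirichlet kernel. It is real on the unit circle, equals $1$ at $x=1$, and vanishes at the other $b$-th roots of unity. For $|t|\leqslant\pi$ and $|x|=1$,
\begin{equation}\label{eq:dirichlet}
|\Phi_b(e^{\ii t})|\leqslant\min\Big\{1,\frac{\pi}{b|t|}\Big\},\qquad
\sum_{\omega^b=1}\Phi_b(\omega x)^2=1,\qquad
\sum_{\omega^b=1}|\Phi_b(\omega x)|\leqslant2+\log b.
\end{equation}
The M\"obius map $\Theta(z)=\frac{2z-1}{2-z}$ preserves the unit circle. In fact $\Theta(e^{\ii t})=e^{\ii\varphi(t)}$, where $\varphi(t)=t+2\arctan\frac{\sin t}{2-\cos t}$ increases from $0$ to $2\pi$ on $[0,2\pi]$.

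The code has three positive integer parameters $k_0,n_0,L$, with $k_0$ and $L$ odd. Consider the curve
\begin{equation}\label{eq:curve}
X_L=\{(x,y)\in\sph^2:\ y^L=\Theta(x^L)\}
\end{equation}
and its points
\begin{equation}\label{eq:lifts}
\zeta_v(t)=\Big(e^{\ii(t+2\pi v_1)/L},\ e^{\ii(\varphi(t)+2\pi v_2)/L}\Big),\qquad v\in\Z_L^2.
\end{equation}
The encoder mapping points $\alpha_k$ are the $K=k_0L^2$ points $\zeta_v(2\pi j/k_0)$ with $0\leqslant j<k_0$. The decoder mapping points $\beta_n$ are the $N=n_0L^2$ points $\zeta_v(2\pi j/n_0)$ with $0\leqslant j<n_0$. For $\alpha_k=(x',y')$, define
\begin{equation}\label{eq:encoder}
u_k(x,y)=\Phi_{k_0}\big((x/x')^L\big)\,\Phi_L(x/x')^2\,\Phi_L(y/y')^2,\qquad U_{nk}=u_k(\beta_n).
\end{equation}
Then $u_k(\alpha_k)=1$, and $u_k$ vanishes at the other encoder mapping points. The matrix $\mathbf{U}$ is real, and by \eqref{eq:dirichlet} it has range $2+\log k_0$. Encoding consists of cyclic convolutions on $\Z_L^2$, so it can be done by fast Fourier transforms. The case $L=1$ is the trigonometric Lagrange code.

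\section{Problem Formulation}\label{sec:form}
Unless stated otherwise, each server belongs to $\F$ independently with probability $q$. As in~\cite{source}, the loss is
\[
\mathcal{L}_\F(\hat{\f})=\frac1K\sum_{k=1}^K\norm{\hat{\f}(\x_k)-\f(\x_k)}_2^2.
\]
Let $\mathcal{P}_D$ be the space of real polynomials of degree at most $D$ on $\R^K$. The \emph{amplification} of output $k$ is
\begin{align}
\Lambda_k&=\min\Big\{\sum_{n\in\F}|w_n|:\ \sum_{n\in\F}w_nP(\mathbf{U}_n)=P(\mathbf{e}_k)\text{ for all }P\in\mathcal{P}_D\Big\}\label{eq:primal}\\
&=\sup\big\{|P(\mathbf{e}_k)|:\ P\in\mathcal{P}_D,\ |P(\mathbf{U}_n)|\leqslant1\text{ for all }n\in\F\big\}.\label{eq:dual}
\end{align}
The two expressions agree by linear programming duality, with $\Lambda_k=\infty$ when no weights exist. Taking $P=1$ shows that $\Lambda_k\geqslant1$.

Our decoder outputs $\hat{\f}(\x_k)=\sum_{n\in\F}w_n\mathbf{r}_n$, with optimal weights from \eqref{eq:primal}. The weights do not depend on $\f$ or on the data. For fixed $D$, they solve a linear program of polynomial size. Let
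\[
\varepsilon_D(\f)=\inf_{\mathbf{g}}\ \sup_{\norm{\x}_2\leqslant A}\norm{\f(\x)-\mathbf{g}(\x)}_2,
\]
where $\mathbf{g}$ runs over the polynomial maps of degree at most $D$. Each coordinate of $\mathbf{a}\mapsto\mathbf{g}(\sum_ka_k\x_k)$ lies in $\mathcal{P}_D$, so the weights are exact for $\mathbf{g}$. Hence, for every $\f$ and whenever $\Lambda_k<\infty$,
\begin{equation}\label{eq:error}
\norm{\hat{\f}(\x_k)-\f(\x_k)}_2\leqslant\Lambda_k\,\varepsilon+(1+\Lambda_k)\,\varepsilon_D(\f).
\end{equation}
Conversely, no decoder, linear or not, can guarantee an error below $\Lambda_k\varepsilon$ for all polynomials of degree at most $D$. To see this, take $d=K$, $\x_j=\mathbf{e}_j$, and $P$ as in \eqref{eq:dual}. Both $\varepsilon P$ and $-\varepsilon P$ are consistent with all results being zero. Thus $\log_2\Lambda_k$ is the number of bits of accuracy lost on output $k$.

We call a rate $R$ \emph{stably achievable} if there is a sequence of linear encoders with a common range, $N\to\infty$ and $K/N\geqslant R$, together with events $\G$, such that
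\[
\Pr(\G)\to1\qquad\text{and}\qquad\limsup_{N\to\infty}\frac1K\sum_{k=1}^K\E\big[\Lambda_k^2\,\big|\,\G\big]<\infty.
\]
The event $\G$ is needed because every server may straggle. The \emph{stable capacity} is the supremum of the stably achievable rates.

\section{Main Results}\label{sec:main}
Under independent straggling, $\F$ is uniformly distributed once its size is given. We state the first theorem in this conditional form.

\begin{theorem}\label{th:fermat}
Consider the Fermat code with parameters $k_0,n_0,L$. Let $\F$ be uniformly distributed over the subsets of $[N]$ of a given size, and suppose that this size is at least $(1+6/k_0)DK$. Then, for all $k\in[K]$ and $s\geqslant1$,
\begin{equation}\label{eq:moments}
\big(\E[\Lambda_k^s]\big)^{1/s}\leqslant\exp\big(C\,s\,n_0\log^2(sn_0)\big),
\end{equation}
where $C$ is an absolute constant. In particular, the bound does not depend on $L$.
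\end{theorem}

\begin{theorem}\label{th:converse}
Fix $p$, $D$ and $R>0$, and consider any sequence of linear encoders with $N\to\infty$ and $K/N\geqslant R$.
\begin{itemize}
\item[(a)] If $\frac1K\sum_k\Pr(\Lambda_k=\infty)\to0$, then $R\leqslant q/D$.
\item[(b)] If the encoders have a common range $A$, then with probability tending to one,
\[
\max_k\Lambda_k\geqslant\Big(\frac{R}{4A}\log_{1/p}N\Big)^D.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:capacity}
The stable capacity of linear encoders is $(1-p)/D$. More precisely, fix $p$, $D$ and $\delta\in(0,1)$. There are $k_0$, $n_0$ and $c>0$ such that, for every odd $L$, the Fermat code has rate at least $(1-\delta)q/D$, range $2+\log(10/\delta)$, and the following property. There is an event $\G$ with $\Pr(\G)\geqslant1-e^{-cN}$ such that, for every function $\f$ and every batch in the unit ball,
\begin{equation}\label{eq:loss}
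\E\big[\mathcal{L}_\F(\hat{\f})\,\big|\,\G\big]\leqslant\Gamma^2\big(\varepsilon+\varepsilon_D(\f)\big)^2,
\qquad \log\Gamma= C_{p,D}\,\frac{\log^2(2/\delta)}{\delta}.
\end{equation}
The constant $C_{p,D}$ depends only on $p$ and $D$.
\end{corollary}

\begin{remark}\label{rem:lagrange}
The trigonometric Lagrange code ($L=1$, $K/N\to R>0$) behaves differently. Suppose that all servers at angular distance less than $\theta=\pi\ell/N$ from $\alpha_k$ straggle. This has probability at least $p^\ell$. In \eqref{eq:dual} we may use any trigonometric polynomial of degree $D(K-1)/2$ in the angle $t$ measured from $\alpha_k$. Take the Chebyshev polynomial of degree $D(K-1)$, evaluated at $\cos(t/2)/\cos(\theta/2)$. It gives
\[
\Lambda_k\geqslant\tfrac12\exp\big(\pi D(K-1)\ell/(2N)\big).
\]
So this code has unbounded high moments at every positive rate, and with high probability it loses $\Omega(\log N)$ bits on its worst output. It is not stable when $\pi DR>\log(1/p)$. For $p=0.1$ this already excludes $DR\geqslant0.74$, whereas the Fermat code is stable for every $DR<0.9$.
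\end{remark}

\begin{remark}
Independence is not essential in Theorem~\ref{th:fermat}. Suppose that the master assigns the coded inputs by a uniformly random permutation, independent of which servers will straggle. Then the theorem applies to any straggler pattern, however correlated, that leaves at least $(1+6/k_0)DK$ results.
\end{remark}

By Theorem~\ref{th:converse}(b), a bounded mean cannot be improved to a bounded maximum over the batch. The last theorem shows that a power of $\log N$ is the true behavior of the maximum.

\begin{theorem}\label{th:expander}
Fix $p$, $D$ and $0<R<q/D$. There are constants $C,c>0$, a sequence of real linear encoders with a common range, $N\to\infty$ and $K/N\geqslant R$, and events $\G$ with $\Pr(\G)\geqslant1-e^{-cN}$, such that
\[
\Pr(\Lambda_k>t\mid\G)\leqslant C\exp(-t^c)\qquad\text{for all }k\in[K]\text{ and }t\geqslant1.
\]
In particular, $\max_k\Lambda_k\leqslant(\log N)^C$ with probability tending to one.
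\end{theorem}

Thus, at each fixed rate below capacity, the best linear encoders of bounded range lose $\mathcal{O}(1)$ bits in mean square, and a number of bits of exact order $\log\log N$ on their worst output.

\begin{remark}
For a non-polynomial function at a fixed rate, \eqref{eq:loss} does not say that the loss tends to zero. It says that the loss stays within a fixed factor of the squared approximation and server errors as the batch grows. This is a different regime from the fixed-batch limit of~\cite{source}. We have not optimized the constants, which may be large. We do not claim that the dependence of $\Gamma$ on $\delta$, or the power of $\log N$ in Theorem~\ref{th:expander}, is optimal.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
This section is informal, and the proofs in Appendix~\ref{app:proofs} do not depend on it.

{\bf (I) From amplification to a potential:} By \eqref{eq:dual}, we must bound $g(\alpha_k)$ for a meromorphic function $g=P(u_1,\dots,u_K)$ that has modulus at most $1$ at the non-stragglers. Place a positive charge on each non-straggler and a negative charge on each pole of $g$. There are more non-stragglers than poles, so the total charge can be made zero with positive charges smaller than one. A maximum principle then bounds $\log|g(\alpha_k)|$ by the largest potential difference between $\alpha_k$ and a non-straggler, up to a constant (Lemma~\ref{lem:potential}). The random part $W_n$ of the difference between $\alpha_k$ and $\beta_n$ is \emph{linear} in the straggler indicators. It takes over the role that the longest run plays in~\cite{source}.

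{\bf (II) Bounding the potential:} On a circle, the variance of $W_n$ grows linearly with the distance from $\alpha_k$ to $\beta_n$. On $X_L$ it grows only logarithmically (Lemma~\ref{lem:variance}). The reason is that $L$ sheets meet at each branch point, which couples distant sheets in both directions of $\Z_L^2$. The moments of $e^{W_n}$ therefore grow polynomially with the distance. We cancel this growth by multiplying $g$ by a function that peaks at $\alpha_k$ and has few poles.

{\bf (III) The worst output:} When the sheets are glued along an expander graph, $W_n$ has doubly exponential tails, and Theorem~\ref{th:expander} follows in the same way. For the lower bound, a typical input has a large coefficient at only a few servers. With high probability, some input loses all of these servers.

\appendices
\section{Formal Proofs}\label{app:proofs}

\subsection{Two Lemmas on Branched Covers}\label{app:covers}
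In this subsection and the next, all constants are absolute. Let $X$ be a compact connected Riemann surface. Let $z:X\to\sph$ be a holomorphic map of degree $T$ that is unbranched over the annulus $\mathcal{A}=\{2/3<|z|<3/2\}$. Let $n_0\geqslant2$, and let $\beta_1,\dots,\beta_N$ be the $N=n_0T$ points over the $n_0$-th roots of unity.

Put $r=1/(4n_0)$. For a point $\zeta$ over the unit circle, let $\sigma_\zeta$ be the uniform probability measure on the circle $|z-z(\zeta)|=r$, lifted to a neighborhood of $\zeta$. Write $F[\zeta]=\int F\,d\sigma_\zeta$. The closed discs of radius $r$ around the points $\beta_n$ are disjoint.

The Laplacian, viewed as a measure, is conformally invariant. So is the Dirichlet form $\En(F,F')=\int_X\nabla F\cdot\overline{\nabla F'}$, and we write $\En(F)=\En(F,F)$. If $\nu$ is a real linear combination of measures $\sigma_\zeta$ with total mass zero, then $\Delta h=2\pi\nu$ has a real Lipschitz solution on $X$, unique up to a constant. It satisfies
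\begin{equation}\label{eq:weak}
\En(F,h)=-2\pi\int F\,d\nu\qquad\text{for every Lipschitz }F.
\end{equation}

Let $Q=(Q_a)$ be nonnegative real weights on finitely many points $a\in\sph\setminus\mathcal{A}$. We say that a meromorphic function $G$ on $X$ has \emph{poles bounded by $Q$} if the following hold. It is holomorphic away from the points over the support of $Q$. It is $\mathcal{O}(|z-a|^{-Q_a})$ over each finite $a$ in the support, and it is $\mathcal{O}(|z|^{Q_\infty})$ over $\infty$. We then say that $G$ has \emph{pole mass} at most $\sum_aQ_a$.

Let $I_n$ be the indicator of $n\in\F$, and let $\bar I=|\F|/N$.

\begin{lemma}\label{lem:potential}
Let $M>0$, suppose that $|\F|\geqslant(M+1)T$, and put $\tau=MT/|\F|<1$. Fix a point $\alpha$ over the unit circle. For $n\in[N]$, let $h_n$ solve $\Delta h_n=2\pi(\sigma_\alpha-\sigma_{\beta_n})$, and put
\[
W_n=\tau\sum_{n'=1}^N(I_{n'}-\bar I)\,h_n[\beta_{n'}].
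\]
This does not depend on the additive constant in $h_n$. Every $G$ with pole mass at most $M$ satisfies
\[
|G(\alpha)|\leqslant e^{Cn_0\log n_0}\max_{n\in\F}|G(\beta_n)|\,e^{W_n}.
\]
\end{lemma}

\begin{proof}
Assume that $G\not\equiv0$ and that its poles are bounded by $Q$ with $\sum_aQ_a=M$. Define
\[
H_0=\frac{M}{n_0}\sum_{b^{n_0}=1}\log\max\{|z-b|,r\}-\sum_{a\neq\infty}Q_a\log|z-a|.
\]
Let $H_1$ solve $\Delta H_1=2\pi\tau\sum_n(I_n-\bar I)\sigma_{\beta_n}$, and put $H=H_0+H_1$. Since $M/n_0=\tau\bar I$, we have $\Delta H=2\pi\tau\sum_{n\in\F}\sigma_{\beta_n}$ away from the points over the support of $Q$. Near those points $\log|G|-H$ is bounded above. Over $\infty$, this holds because $H_0=Q_\infty\log|z|+\mathcal{O}(1)$.

Let $\eta=4^{-(M+1)}$. Since $1-\tau\geqslant1/(M+1)$, we have $\eta^\tau\geqslant4\eta$. Around each $\beta_n$ with $n\in\F$, use the coordinate $\omega=(z-z(\beta_n))/r$. Set $H^\eta=H+\tau\log\max\{|\omega|,\eta\}$ on these discs $|\omega|\leqslant1$, and $H^\eta=H$ elsewhere. This moves each charge from the circle $|\omega|=1$ to the circle $|\omega|=\eta$. Note that $H^\eta\leqslant H$.

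A subharmonic function that is bounded above extends across an isolated point. So $V=\log|G|-H^\eta$ extends to an upper semicontinuous function on $X$ that is subharmonic off the circles $|\omega|=\eta$. As $X$ is compact and connected, the maximum $V^*$ of $V$ is attained at a point $\omega^*$ of one of these circles. Let $\beta_n$, with $n\in\F$, be its center.

On that disc $|\omega|<1$ the function $H$ is harmonic, so $H=\operatorname{Re}\phi$ with $\phi$ holomorphic. The holomorphic function $F=Ge^{-\phi-V^*}$ satisfies $|F|\leqslant\max\{|\omega|,\eta\}^\tau\leqslant1$ and $|F(\omega^*)|=\eta^\tau$. The Schwarz lemma gives $|F(\omega^*)-F(0)|\leqslant2\eta$, so $|F(0)|\geqslant2\eta$. By the mean value property $H(\beta_n)=H[\beta_n]$, and therefore
\[
V^*\leqslant\log|G(\beta_n)|-H[\beta_n]+(M+1)\log4.
\]
Next, average the inequality $\log|G|\leqslant V^*+H$ against $\sigma_\alpha$. Since $\log|G|$ is subharmonic over $\mathcal{A}$,
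\[
\log|G(\alpha)|\leqslant\log|G(\beta_n)|+H[\alpha]-H[\beta_n]+(M+1)\log4.
\]
Applying \eqref{eq:weak} to both $H_1$ and $h_n$ gives $H_1[\alpha]-H_1[\beta_n]=W_n$. Within distance $r$ of the unit circle, $H_0$ oscillates by at most $CM\log n_0$. Finally, $M+1\leqslant|\F|/T\leqslant n_0$.
\end{proof}

Let $O=\{t:-1<\operatorname{Re}t<2\pi+1,\ |\operatorname{Im}t|<1/4\}$. The map $t\mapsto e^{\ii t}$ has $T$ lifts $\zeta_v:O\to X$. Together they cover each point of $X$ at most twice. Let $\langle F\rangle_v$ be the mean of $F\circ\zeta_v$ over $O$. We will use the following form of the Dirichlet principle. If $F$ has Fourier coefficients $c_j$ on the boundary of a disc, then
\begin{equation}\label{eq:douglas}
\int_{\text{disc}}|\nabla F|^2\geqslant2\pi\sum_j|j|\,|c_j|^2.
\end{equation}

\begin{lemma}\label{lem:trace}
For every Lipschitz $F$ on $X$ and every $t\in[0,2\pi)$,
\[
\sum_v\int|F-\langle F\rangle_v|^2\,d\sigma_{\zeta_v(t)}\leqslant C\log n_0\cdot\En(F).
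\]
\end{lemma}

\begin{proof}
Let $\En_v$ be the Dirichlet integral of $F\circ\zeta_v$ over $O$, so that $\sum_v\En_v\leqslant2\En(F)$. By \eqref{eq:douglas}, the variance of $F$ under $\sigma_{\zeta_v(t)}$ is at most $\En_v/(2\pi)$. Consider the means of $F$ over the concentric circles of radii $r$ and $1/8$. By the Cauchy--Schwarz inequality along radii, their squared difference is at most $\log(1/(8r))\,\En_v/(2\pi)$. The mean over the larger circle is within $C\sqrt{\En_v}$ of $\langle F\rangle_v$, by the Poincar\'e and trace inequalities on $O$.
\end{proof}

We also need a concentration bound. If $\F$ is uniform among the sets of a given size, then for all real $a_1,\dots,a_N$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_na_n(I_n-\bar I)\Big)\leqslant\exp\Big(\frac14\sum_na_n^2\Big).
\end{equation}
Indeed, the $I_n$ are negatively associated~\cite{jdp}. So $\E\prod_ne^{a_nI_n}\leqslant\prod_n\E e^{a_nI_n}$ whenever the $a_n$ have a common sign. Separate the two signs by the Cauchy--Schwarz inequality, and apply Hoeffding's bound $\E e^{a(I_n-\bar I)}\leqslant e^{a^2/8}$.

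\subsection{Proof of Theorem~\ref{th:fermat}}
The curve $X_L$ is smooth. Indeed, $x$ is a local coordinate wherever $y\neq0,\infty$, and $y$ is one wherever $x\neq0,\infty$. The map $z=x^L$ has degree $T=L^2$ and is branched only over $0,\frac12,2,\infty$. The maps
\[
\gamma_v(x,y)=(e^{2\pi\ii v_1/L}x,\ e^{2\pi\ii v_2/L}y),\qquad v\in\Z_L^2,
\]
act transitively on each fiber. Small loops around $z=0$ and $z=\frac12$ act on a fiber as $\gamma_{(1,0)}$ and $\gamma_{(0,1)}$, so $X_L$ is connected. Hence Appendix~\ref{app:covers} applies, and the lifts $\zeta_v=\gamma_v\circ\zeta_0$ are those of \eqref{eq:lifts}.

\begin{lemma}\label{lem:variance}
Let $\alpha=\zeta_0(t')$ and $\beta=\zeta_v(t)$ with $t,t'\in[0,2\pi)$. Some solution of $\Delta h=2\pi(\sigma_\alpha-\sigma_\beta)$ on $X_L$ satisfies
\[
\sum_{n=1}^Nh[\beta_n]^2\leqslant Cn_0\big(\log^2n_0+\log(2+|v|)\big).
\]
\end{lemma}

\begin{proof}
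Put $\lambda=\log n_0$. Let $\xi$ run over the $L^2$ points of $(L^{-1}\Z)^2\cap(-\frac12,\frac12)^2$. Decompose $h=\sum_\xi h^\xi$, where $h^\xi\circ\gamma_{v'}=e^{2\pi\ii\xi\cdot v'}h^\xi$ for all $v'$. The components are orthogonal for $\En$. The vectors $(h^\xi[\beta_n])_{n\in[N]}$ are orthogonal as well. Fix $\xi$ and write $F=h^\xi$. All terms in Lemma~\ref{lem:trace} are then equal, so
\begin{equation}\label{eq:local}
\big|F[\zeta_0(t'')]-\langle F\rangle_0\big|^2\leqslant C\lambda\,\En(F)/L^2\qquad\text{for all }t''\in[0,2\pi).
\end{equation}

The main step is the bound
\begin{equation}\label{eq:twist}
|\langle F\rangle_0|^2\leqslant\frac{C\,\En(F)}{L^2\norm{\xi}_2}\qquad(\xi\neq0).
\end{equation}
The map $\Theta$ has no zero or pole in $|z|\leqslant\frac14$. So the part of $X_L$ over this set consists of $L$ disjoint discs, each with coordinate $x$, and $\gamma_{(1,0)}$ rotates each of them by $2\pi/L$. On their boundaries, $F$ therefore has only Fourier modes $j\equiv L\xi_1\pmod L$. All such modes satisfy $|j|\geqslant L|\xi_1|$. The function $|F|$ is invariant under the group, so it is a function of $z$. Summing \eqref{eq:douglas} over the $L$ discs gives
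\[
\En(F)\geqslant2\pi L^2|\xi_1|\cdot\operatorname*{mean}_{|z|=1/4}|F|^2.
\]
As a function on $\sph$, $|F|$ has Dirichlet integral at most $\En(F)/L^2$. By the Poincar\'e and trace inequalities on the sphere, its mean over $|z|=\frac14$ differs from $\langle|F|\rangle_0$ by at most $C\sqrt{\En(F)}/L$. Hence $|\xi_1|\,|\langle F\rangle_0|^2\leqslant C\En(F)/L^2$. The disc $|\Theta(z)|\leqslant\frac14$ contains neither $0$ nor $\infty$. The same argument there, with coordinate $y$, gives the same bound for $\xi_2$. This proves \eqref{eq:twist}.

Let $\xi\neq0$ and $\theta_\xi=|1-e^{2\pi\ii\xi\cdot v}|$. By orthogonality, \eqref{eq:weak}, \eqref{eq:local} and \eqref{eq:twist},
\[
\En(F)=\En(F,h)=2\pi\big|F[\zeta_0(t')]-e^{2\pi\ii\xi\cdot v}F[\zeta_0(t)]\big|
\leqslant\frac{C\sqrt{\En(F)}}{L}\Big(\sqrt\lambda+\frac{\theta_\xi}{\norm{\xi}_2^{1/2}}\Big).
\]
So $\En(F)\leqslant CL^{-2}(\lambda+\theta_\xi^2/\norm{\xi}_2)$. Using \eqref{eq:local} and \eqref{eq:twist} once more,
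\[
\sum_n|F[\beta_n]|^2\leqslant Cn_0\Big(\lambda+\frac1{\norm{\xi}_2}\Big)\En(F)
\leqslant\frac{Cn_0}{L^2}\Big(\lambda^2+\frac{\lambda}{\norm{\xi}_2}+\frac{\theta_\xi^2}{\norm{\xi}_2^2}\Big).
\]
For $\xi=0$, choose the additive constant in $h$ so that $\langle F\rangle_0=0$. The same steps then give the bound $Cn_0\lambda^2/L^2$.

It remains to sum over $\xi$. We have $\theta_\xi\leqslant C\min\{1,\norm{\xi}_2|v|\}$. The number of nonzero $\xi$ with $\norm{\xi}_2\leqslant\varrho$ is at most $CL^2\varrho^2$. Summing over dyadic ranges of $\norm{\xi}_2$ gives
\[
L^{-2}\sum_{\xi\neq0}\norm{\xi}_2^{-1}\leqslant C,\qquad L^{-2}\sum_{\xi\neq0}\theta_\xi^2\norm{\xi}_2^{-2}\leqslant C\log(2+|v|).\qedhere
\]
\end{proof}

We now prove the theorem. By symmetry, assume that $\alpha=\alpha_k=(x',y')$ lies on the lift $\zeta_0$. The factor $\Phi_L^2$ in \eqref{eq:encoder} has degree $L-1$ in its argument and in the inverse of its argument. Also $|x|^L=|z|$ and $|y|^L=|\Theta(z)|$. So all of $u_1,\dots,u_K$ have poles bounded by the same $Q$. It has weight $(k_0+1)/2$ at $0$ and $\infty$, and weight $1$ at $\frac12$ and $2$.

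Take $P$ as in \eqref{eq:dual} and put $g=P(u_1,\dots,u_K)$. Then $g$ has pole mass at most $D(k_0+3)$. Moreover, $g(\alpha)=P(\mathbf{e}_k)$, and $|g(\beta_n)|\leqslant1$ for $n\in\F$.

For an integer $J\geqslant1$, let $b$ be the largest odd integer with $(b-1)J\leqslant L$. Then $b>L/(2J)$. Define
\[
\psi(x,y)=\Phi_b(x/x')^J\,\Phi_b(y/y')^J.
\]
This function has pole mass at most $2$, and $\psi(\alpha)=1$. Suppose that $\beta_n=\zeta_v(t)$ with $t\in[0,2\pi)$. At $\beta_n$, one of the ratios $x/x'$ and $y/y'$ is at angular distance at least $2\pi(|v|-1)/L$ from $1$. So \eqref{eq:dirichlet} gives $|\psi(\beta_n)|\leqslant(J/(|v|-1))^J$ when $|v|\geqslant2$. Since also $|\psi(\beta_n)|\leqslant1$, in all cases
\begin{equation}\label{eq:decay}
|\psi(\beta_n)|\leqslant\Big(\frac{4J}{2+|v|}\Big)^J.
\end{equation}

Apply Lemma~\ref{lem:potential} to $G=g\psi$ with $M=D(k_0+3)+2$. Its hypothesis holds because $|\F|\geqslant D(k_0+6)L^2\geqslant(M+1)T$. Taking the supremum over $P$,
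\begin{equation}\label{eq:reduction}
\Lambda_k\leqslant e^{Cn_0\log n_0}\max_{n\in[N]}|\psi(\beta_n)|\,e^{W_n}.
\end{equation}
The size of $\F$ is given, so $\tau<1$ is deterministic. By \eqref{eq:mgf} and Lemma~\ref{lem:variance}, there is an absolute constant $C_1$ with
\[
\E e^{sW_n}\leqslant e^{C_1s^2n_0\log^2n_0}\,(2+|v|)^{C_1s^2n_0}.
\]
Choose $J=\lceil C_1sn_0\rceil+3$. Raise \eqref{eq:reduction} to the power $s$, bound the maximum by the sum, and use \eqref{eq:decay}. Each $v$ carries $n_0$ servers, so
\[
\E[\Lambda_k^s]\leqslant e^{Cs^2n_0\log^2n_0}\,(4J)^{sJ}\,n_0\sum_{v\in\Z_L^2}(2+|v|)^{-3}.
\]
The last sum is bounded by an absolute constant, and $J\log(4J)\leqslant Csn_0\log(sn_0)$. This proves \eqref{eq:moments}.\qed

\subsection{Proof of Theorem~\ref{th:converse}}
{\bf (a)} We use Kneser's theorem for codes~\cite{mz}. For nonzero linear codes $\mathcal{C}$ and $\mathcal{C}'$, let $\mathcal{C}\mathcal{C}'$ be the span of their coordinatewise products. The theorem states that
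\[
\dim\mathcal{C}\mathcal{C}'\geqslant\dim\mathcal{C}+\dim\mathcal{C}'-\dim\operatorname{St}(\mathcal{C}\mathcal{C}'),
\qquad\text{where }\operatorname{St}(\mathcal{C})=\{\mathbf{a}:\mathbf{a}\mathcal{C}\subseteq\mathcal{C}\}.
\]
For a code of full support, $\dim\operatorname{St}$ is the number of its indecomposable direct summands~\cite{mz}. Also $\operatorname{St}(\mathcal{C}^j)\subseteq\operatorname{St}(\mathcal{C}^D)$ for $j\leqslant D$. So if $\mathcal{C}$ has full support and $\mathcal{C}^D$ is indecomposable, induction gives
\begin{equation}\label{eq:kneser}
\dim\mathcal{C}^D\geqslant D(\dim\mathcal{C}-1)+1.
\end{equation}

Fix $q'\in(q,1)$ and generate $\F$ in two steps. First keep each server with probability $q'$, obtaining $\F'$. Then delete each member of $\F'$ with probability $\theta=1-q/q'$. Let $\mathcal{K}$ be the set of $k$ for which $\mathbf{e}_k^{\otimes D}$ lies in the span of $\{\mathbf{U}_n^{\otimes D}\}_{n\in\F'}$. It contains every $k$ with $\Lambda_k<\infty$, so $\E|\mathcal{K}|=(1-o(1))K$.

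Consider the nonzero tensors $\mathbf{U}_n^{\otimes D}$ for $n\in\F'$, together with $\mathbf{e}_k^{\otimes D}$ for $k\in\mathcal{K}$. Split this family into the connected components of its linear matroid. The spans of different components are independent, so each input tensor is spanned by the server tensors of its own component. Hence a component with $n'$ servers and $k'\geqslant1$ inputs has rank at most $n'$.

Let $\mathcal{C}$ be the code obtained by evaluating linear forms at the vectors $\mathbf{U}_n$ and $\mathbf{e}_k$ of this component. It has full support and dimension at least $k'$. Its power $\mathcal{C}^D$ is indecomposable, and $\dim\mathcal{C}^D$ is the rank of the component. So \eqref{eq:kneser} gives $Dk'\leqslant n'+D$. If $Z$ components contain an input, then
\[
D|\mathcal{K}|\leqslant|\F'|+DZ.
\]
Fix an integer $\ell$. At most $N/\ell$ components have more than $\ell$ servers. Any other component loses all its servers in the second step with probability at least $\theta^\ell$, and then its inputs have $\Lambda_k=\infty$. Thus $\E Z\leqslant N/\ell+\theta^{-\ell}o(K)$. It follows that $(1-o(1))DK\leqslant q'N+DN/\ell$. Let $N\to\infty$, then $\ell\to\infty$, and then $q'\downarrow q$.

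{\bf (b)} At least $K/2$ columns of $\mathbf{U}$ have $\ell_1$-norm at most $2A/R$. Put $\theta=4A/(R\log_{1/p}N)$. For each such column $k$, let $S_k=\{n:|U_{nk}|>\theta\}$. Then $|S_k|\leqslant\frac12\log_{1/p}N$, and each server lies in at most $A/\theta$ of these sets. A greedy choice therefore gives $\Omega(N/\log^2N)$ columns whose sets $S_k$ are pairwise disjoint.

These sets miss $\F$ independently, each with probability at least $N^{-1/2}$. So with probability tending to one, some $S_k$ misses $\F$. For that $k$, the polynomial $P(\mathbf{a})=(a_k/\theta)^D$ is admissible in \eqref{eq:dual}, and $\Lambda_k\geqslant\theta^{-D}$.\qed

\subsection{Proof of Corollary~\ref{cor:capacity}}
Let $k_0$ be the smallest odd integer with $k_0\geqslant8/\delta$, so that $k_0\leqslant10/\delta$. Let $n_0=\lceil D(k_0+7)/q\rceil$. Then $n_0\leqslant D(k_0+8)/q$, and the rate $k_0/n_0$ is at least $(1-\delta)q/D$.

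Let $\G=\{|\F|\geqslant D(k_0+6)L^2\}$. Since $\E|\F|\geqslant D(k_0+7)L^2$, Hoeffding's inequality gives $\Pr(\G)\geqslant1-\exp(-2D^2N/n_0^2)$. Condition on $|\F|$ and apply Theorem~\ref{th:fermat} with $s=2$. This gives
\[
\E[\Lambda_k^2\mid\G]\leqslant\exp(Cn_0\log^2n_0).
\]
By \eqref{eq:error}, the error on output $k$ is at most $2\Lambda_k(\varepsilon+\varepsilon_D(\f))$, and \eqref{eq:loss} follows.

In particular, every rate below $q/D$ is stably achievable. Conversely, stable achievability forces $\Pr(\Lambda_k=\infty)\leqslant1-\Pr(\G)$ for all $k$ and all large $N$. So Theorem~\ref{th:converse}(a) excludes every rate above $q/D$.\qed

\subsection{Proof of Theorem~\ref{th:expander}}
Take $k_0$ odd and $n_0=\lceil D(k_0+13)/q\rceil$, with $k_0$ so large that $k_0/n_0\geqslant R$. In this subsection, constants may depend on $p$, $D$ and $R$, but not on the number $T$ of sheets.

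{\bf The surface.} For every even $T\geqslant4$ there is a $3$-regular bipartite multigraph on $T$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$~\cite{mss}. It is a union of three perfect matchings. Let $\mathbf{S}_1,\mathbf{S}_2,\mathbf{S}_3$ be their permutation matrices, and put $\mathbf{S}_{j+3}=\mathbf{S}_j$.

For $j=1,2,3$, let $[c_j,c_j']=[j/8,\,j/8+\epsilon]$, and let $[c_{j+3},c_{j+3}']$ be its image under $z\mapsto1/z$. Here $\epsilon>0$ is a small absolute constant, fixed below. Let $\mathbb{D}_1,\dots,\mathbb{D}_6$ be the discs of radius $1/20$ centered at the corresponding points $j/8$ and $8/j$. Their closures are disjoint and avoid $\mathcal{A}$, and $\mathbb{D}_j$ contains the $j$-th interval.

Take one copy of $\sph$ for each vertex $v$, and cut it along the six intervals. Along the $j$-th cut, glue crosswise the copies that $\mathbf{S}_j$ matches. The result is a compact connected Riemann surface $X$, and its projection $z$ has degree $T$ and is unbranched over $\mathcal{A}$. The map $(z,v)\mapsto(1/\bar z,v)$ is an antiholomorphic involution of $X$ that fixes the points over the unit circle. The mapping points $\alpha_k$ and $\beta_n$ are the points over the $k_0$-th and $n_0$-th roots of unity. Thus $K=k_0T$ and $N=n_0T$.

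{\bf The encoder.} We use the small-norm method for Riemann--Hilbert problems (see~\cite{deift}). Let $\rho_j(z)=\sqrt{(z-c_j)/(z-c_j')}$, cut along the $j$-th interval, with $\rho_j(\infty)=1$. Put
\[
\mathbf{J}_j(z)=\tfrac12(\mathbf{I}+\mathbf{S}_j)+\tfrac12\rho_j(z)(\mathbf{I}-\mathbf{S}_j).
\]
Crossing the cut changes the sign of $\rho_j$, which multiplies $\mathbf{J}_j$ on the left by $\mathbf{S}_j$.

Measure a $T\times T$ matrix by the larger of its maximal absolute row sum and its maximal absolute column sum. Measure a matrix function on $\partial\mathbb{D}_j$ by the sum of the norms of its Fourier coefficients. Both norms are submultiplicative. The projection $\Pi_j$ onto the negative Fourier modes on $\partial\mathbb{D}_j$ has norm one.

We look for $\boldsymbol{\Psi}=\mathbf{I}+\sum_j\mathbf{Y}_j$, where $\mathbf{Y}_j$ has only negative modes on $\partial\mathbb{D}_j$ and is extended holomorphically to the exterior of $\mathbb{D}_j$. We require
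\begin{equation}\label{eq:fixed}
\mathbf{Y}_j=\Pi_j\big[(\mathbf{I}-\mathbf{J}_j^{-1})\boldsymbol{\Psi}\big],\qquad j=1,\dots,6.
\end{equation}
The function $\mathbf{I}-\mathbf{J}_j^{-1}=\frac12(1-\rho_j^{-1})(\mathbf{I}-\mathbf{S}_j)$ has norm $\mathcal{O}(\epsilon)$ on $\partial\mathbb{D}_j$. By Cauchy's estimates, the norm of $\mathbf{Y}_i$ on $\partial\mathbb{D}_j$ is at most an absolute constant times its norm on $\partial\mathbb{D}_i$. So for a small absolute $\epsilon$, the right side of \eqref{eq:fixed} is a contraction. Its fixed point has norm $\mathcal{O}(\epsilon)$. We fix $\epsilon$ so small that $\norm{\boldsymbol{\Psi}-\mathbf{I}}\leqslant\frac12$ on the unit circle.

Since $\Pi_j\boldsymbol{\Psi}=\mathbf{Y}_j$, equation \eqref{eq:fixed} says that $\mathbf{J}_j^{-1}\boldsymbol{\Psi}$ extends holomorphically into $\mathbb{D}_j$. Inside $\mathbb{D}_j$, define $\boldsymbol{\Psi}$ as $\mathbf{J}_j$ times this extension. Then $\boldsymbol{\Psi}$ is continuous across $\partial\mathbb{D}_j$, and hence holomorphic there. Consequently, for every constant vector $\mathbf{a}$, the function $(z,v)\mapsto(\boldsymbol{\Psi}(z)\mathbf{a})_v$ is meromorphic on $X$. Its poles are bounded by weight $\frac12$ at each $c_j'$.

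For $\alpha_k=(z',v')$, define
\[
\kappa_k(z,v)=\big(\boldsymbol{\Psi}(z)\boldsymbol{\Psi}(z')^{-1}\big)_{v,v'},\qquad
\chi_k(z,v)=\tfrac12\Big(\kappa_k(z,v)+\overline{\kappa_k(1/\bar z,v)}\Big),\qquad
u_k=\Phi_{k_0}(z/z')\,\chi_k,
\]
and let $U_{nk}=u_k(\beta_n)$. The functions $\chi_k$ are real over the unit circle, and their poles are bounded by a common $Q$ of mass $6$. Each $\chi_k$ equals $1$ at $\alpha_k$ and $0$ on the rest of the fiber of $\alpha_k$. So $u_k(\alpha_k)=1$, and $u_k$ vanishes at the other encoder mapping points. The $u_k$ have poles bounded by a common $Q$ of mass $k_0+5$. On the unit circle $\norm{\boldsymbol{\Psi}(z)\boldsymbol{\Psi}(z')^{-1}}\leqslant3$. Hence $\mathbf{U}$ has range $3(2+\log k_0)$, and
\begin{equation}\label{eq:summable}
|\chi_k(\beta_n)|\leqslant3,\qquad\sum_n|\chi_k(\beta_n)|\leqslant3n_0.
\end{equation}

Let $\G=\{|\F|\geqslant D(k_0+12)T\}$. By Hoeffding's inequality, $\Pr(\G)\geqslant1-e^{-cN}$. From now on we condition on a value of $|\F|$ allowed by $\G$. Apply Lemma~\ref{lem:potential} at $\alpha=\alpha_k$ to $G=P(u_1,\dots,u_K)\chi_k$, with $M=D(k_0+5)+6$. As in \eqref{eq:reduction},
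\begin{equation}\label{eq:reduction2}
\Lambda_k\leqslant C\max_{n\in[N]}|\chi_k(\beta_n)|\,e^{W_n}.
\end{equation}

{\bf A Poincar\'e inequality.} Consider an edge $vv'$ of the $j$-th matching. Take the sheets $v$ and $v'$, and remove from both the closures of the five discs other than $\mathbb{D}_j$. What remains is a connected subsurface of $X$ with smooth boundary, and it is the same surface for every edge of this matching. Its Poincar\'e inequality bounds $|\langle F\rangle_v-\langle F\rangle_{v'}|^2$ by $C$ times the Dirichlet integral of $F$ over it. Each point of $X$ lies in at most three such subsurfaces. By the spectral gap of the graph,
\begin{equation}\label{eq:gap}
\min_{a\in\R}\sum_v|\langle F\rangle_v-a|^2\leqslant C\sum_{\text{edges }vv'}|\langle F\rangle_v-\langle F\rangle_{v'}|^2\leqslant C\,\En(F)
\end{equation}
for every real Lipschitz $F$. Let $\mu=\sum_n\sigma_{\beta_n}$. A median differs from the mean by at most one standard deviation. So \eqref{eq:gap} and Lemma~\ref{lem:trace} give
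\begin{equation}\label{eq:poincare}
\int F^2\,d\mu\leqslant C\,\En(F)\qquad\text{whenever $0$ is a median of $F$ under $\mu$.}
\end{equation}

{\bf The tail of $W_n$.} We use Stampacchia's truncation argument~\cite{stamp}. Normalize $h=h_n$ to have median $0$ under $\mu$. By \eqref{eq:weak}, Lemma~\ref{lem:trace} and \eqref{eq:gap},
\[
\En(h)=2\pi\big|h[\alpha]-h[\beta_n]\big|\leqslant C\sqrt{\En(h)}.
\]
So $\En(h)\leqslant C$, and $\int h^2d\mu\leqslant C$ by \eqref{eq:poincare}. For $\theta>0$, the truncation $h^{(\theta)}=\max\{-\theta,\min\{h,\theta\}\}$ also has median $0$. By \eqref{eq:weak}, $\En(h^{(\theta)})=\En(h^{(\theta)},h)\leqslant4\pi\theta$. Therefore
\[
\int(h^{(\theta)})^2d\mu\leqslant C\theta\qquad\text{and}\qquad\mu(|h|>\theta)\leqslant C\min\{\theta^{-1},\theta^{-2}\}.
\]
Integrating the second bound gives $\int|h-h^{(\theta)}|\,d\mu\leqslant C\log(e/\theta)$ for $\theta\leqslant1$. Thus
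\[
W_n\leqslant C\log(e/\theta)+\tau\sum_{n'}(I_{n'}-\bar I)\,h^{(\theta)}[\beta_{n'}].
\]
The squares of the coefficients in the last term add up to at most $C\theta$. By \eqref{eq:mgf}, that term exceeds $1$ with probability at most $e^{-c/\theta}$. Taking $\theta$ to be a small negative power of $t$, we obtain
\[
\Pr(e^{W_n}>t)\leqslant C\exp(-t^c)\qquad\text{for all }t>0.
\]

Write $a_n=|\chi_k(\beta_n)|$. If $0<a_n\leqslant3$ and $t\geqslant1$, then
\[
\Pr(a_ne^{W_n}>t)\leqslant C\exp\big(-(t/a_n)^c\big)\leqslant C'a_n\exp\big(-\tfrac12(t/3)^c\big).
\]
Sum over $n$ using \eqref{eq:summable}, and apply \eqref{eq:reduction2}. After adjusting $C$ and $c$, this gives $\Pr(\Lambda_k>t\mid\G)\leqslant C\exp(-t^c)$. A union bound over $k$ with $t=(2\log N)^{1/c}$ proves the last assertion.\qed

\end{document}
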